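\documentclass[12pt,onecolumn,draftcls]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Short Convergence Proof for the Distributed Projected Subgradient Algorithm over General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chen, Lou and Hong studied the distributed projected subgradient algorithm with weight matrices that are only row stochastic. They showed that under periodic switching it converges to a minimizer of a weighted sum of the local costs, with weights given by averaged Perron vectors. We give a short, self-contained proof of this theorem for every period. The proof uses no contraction estimate for products of stochastic matrices and no separate consensus lemma. Instead, the projection step yields a descent inequality that contains the squared disagreement along every active edge, and the largest of these terms controls the whole consensus error. The same inequality proves their theorem on non-convergence under free switching, and their necessary and sufficient condition for convergence under all graph sequences. An example with two agents shows that their further claim on quasi-periodic switching between two graphs is false as stated.
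\end{abstract}

\section{Introduction}

In distributed convex optimization, the agents of a network minimize the sum of their private costs by exchanging estimates with their neighbors. The basic method alternates local averaging with subgradient steps \cite{NO}, and its projected form handles a common constraint set \cite{NOP}. With doubly stochastic weights it finds a minimizer of the sum. With a fixed row stochastic matrix, the costs are reweighted by the Perron vector of that matrix (see, e.g., \cite{XWK}).

Time-varying row stochastic weights were treated by Li, Chen, Lou and Hong \cite{LCLH}.\footnote{All statements about \cite{LCLH}, including theorem numbers, refer to the 2021 arXiv version. We have not compared it with the text of the journal version.} They showed that free switching can prevent convergence, and that convergence under all graph sequences is equivalent to the existence of a common minimizer. Their central result is that periodic switching always gives convergence, to a minimizer of an explicit weighted cost.

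The convergence proofs that we know for such algorithms over switching directed graphs have two stages \cite{NOP,LCLH,NOR}. The first shows that products of the weight matrices contract disagreement geometrically, bounds the consensus error by a convolution with the stepsizes, and proves that this error is summable against the stepsizes. The second inserts the bound into a descent inequality. Absolute probability sequences \cite{Kol,Bla} supply convenient weights for the second stage \cite{CKY,LL}, but do not by themselves remove the first. For example, the framework of \cite{CKY}, which treats unconstrained problems with stepsizes that compensate for the imbalance, starts from the geometric decay of an ergodicity coefficient.

In this paper the first stage is removed. The contributions are the following.
\begin{itemize}
\item We prove one inequality (Lemma \ref{lem:key}) that gives consensus and optimality together. Its proof uses the law of cosines and the longest edge of a path.
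\item We deduce the periodic theorem \cite[Theorem 3]{LCLH} for every period. The complete proof consists of Lemma \ref{lem:key}, Lemma \ref{lem:fejer} and Section \ref{pf:per}. Beyond elementary convexity, it quotes only the Perron--Frobenius theorem.
\item We deduce \cite[Theorems 1 and 2]{LCLH} from the same inequality, and give a counterexample to \cite[Theorem 4]{LCLH}.
\end{itemize}

Several ingredients are due to others. For averaging without cost functions, the decrease of a quadratic function over a time window was used in \cite{NOOT}, and quadratic functions weighted by absolute probability sequences were developed in \cite{TN}. The closest work is that of Nedi\'c and Liu \cite{NL} on consensus and constrained consensus. Their Lemma 3 bounds the one-step decrease from below by following a path in the current graph. Our one-step inequality is a Euclidean case of the three-point inequality for proximal steps \cite{CT}. Using a squared displacement to absorb the consensus error goes back at least to \cite{MFGP}, where the two are still linked through geometric contraction. What we add is a direct link between them, through a path joining iterates at different times.

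Sections \ref{sec:pre} and \ref{sec:form} give the background and the algorithm. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:ex} contains the example, and Section \ref{sec:con} concludes.

\textbf{Notations:} We write $x'$ for the transpose and $|x|$ for the Euclidean norm of a column vector $x$, and $\one$ for the vector of ones. The diameter of a set $\Omega$ is ${\rm diam}\,\Omega$, and $\mathbb N=\{0,1,\dots\}$. Sums over $i$ or $j$ run over the agent set $\mathcal V=\{1,\dots,n\}$.

\section{Preliminary knowledge}\label{sec:pre}

This section lists the facts that are used without proof.

\subsection{Convex analysis}

The projection $P_X$ onto a nonempty closed convex set $X\subset\mathbb R^m$ satisfies
\begin{equation}\label{eq:proj}
(u-P_X(u))'(z-P_X(u))\le 0,\qquad u\in\mathbb R^m,\ z\in X.
\end{equation}
A convex function $f$ on an open convex set has a subgradient at each point $x$, that is, a vector $d$ with $f(z)\ge f(x)+d'(z-x)$ for all $z$ in that set. These vectors form the set $\partial f(x)$. If the subgradients at points of $X$ have norm at most $L$, the defining inequality shows that $f$ is $L$-Lipschitz on $X$.

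\subsection{Graph theory}

A vector is \emph{stochastic} if its entries are nonnegative and sum to $1$, and a matrix is stochastic if its rows are. The graph of a stochastic matrix $A=[a_{ij}]\in\mathbb R^{n\times n}$ has node set $\mathcal V$ and an edge from $j$ to $i$ whenever $a_{ij}>0$. It is \emph{strongly connected} if each node can be reached from each other node along directed edges. In that case, by the Perron--Frobenius theorem \cite{HJ}, exactly one stochastic vector $\mu(A)$ satisfies $\mu(A)'A=\mu(A)'$, and all its entries are positive. It is called the \emph{Perron vector} of $A$. For a sequence $\{A(k)\}$, the \emph{joint graph} $\mathcal G([k_1,k_2))$ is the union of the graphs of $A(k)$ for $k_1\le k<k_2$.

\section{Formulation and algorithm}\label{sec:form}

Agent $i$ holds a cost $f_i$, and the network is given the problem
\begin{equation}\label{eq:problem}
\min~\sum_i f_i(x),\quad {\rm s.t.}~~x\in X.
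\end{equation}
Starting from points $x_i(0)\in\mathbb R^m$, the algorithm of \cite{NOP} computes
\begin{equation}\label{eq:alg}
v_i(k)=\sum_j a_{ij}(k)x_j(k),\qquad
x_i(k+1)=P_X\big(v_i(k)-\alpha_kd_i(k)\big),
\end{equation}
where $d_i(k)\in\partial f_i(v_i(k))$. Thus $x_i(k)$ and $v_i(k)$ lie in $X$ for $k\ge1$. The assumptions are those of \cite{LCLH}.

\begin{assumption}\label{as:convex}
The set $X$ is nonempty, closed and convex, and every $f_i$ is convex on an open convex set containing $X$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $L>0$, all subgradients of the $f_i$ at points of $X$ have norm at most $L$.
\end{assumption}

\begin{assumption}\label{as:conn}
For some integer $B\ge1$, all the joint graphs $\mathcal G([k,k+B))$, $k\in\mathbb N$, are strongly connected.
\end{assumption}

\begin{assumption}\label{as:weight}
The matrices $A(k)=[a_{ij}(k)]$ are stochastic and have positive diagonals. For some $\eta\in(0,1)$, all their positive entries are at least $\eta$.
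\end{assumption}

\begin{assumption}\label{as:step}
The stepsizes are positive, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

The constants $B$ and $\eta$ may depend on the sequence $\{A(k)\}$. The algorithm \emph{achieves a solution} to a problem if, from every initial state, all the $x_i(k)$ converge to the same solution of that problem. For a nonnegative vector $\mu\in\mathbb R^n$ and for $i\in\mathcal V$, put
\[
F_\mu=\sum_i\mu_if_i,\qquad S(\mu)=\operatorname*{argmin}_{x\in X}F_\mu(x),\qquad X_i^*=\operatorname*{argmin}_{x\in X}f_i(x).
\]
These sets may be empty. The solution set of \eqref{eq:problem} is $S(\one)$.

\section{Main results}\label{sec:main}

We first state the basic inequality. Theorems \ref{th:non}--\ref{th:per} are then the theorems of \cite{LCLH} with the same numbers.

\subsection{Basic results}

Let $\{\pi(k)\}$ be stochastic vectors such that, for some $\delta>0$,
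\begin{equation}\label{eq:aps}
\pi(k)'=\pi(k+1)'A(k),\qquad \pi_i(k)\ge\delta,\qquad i\in\mathcal V,\ k\in\mathbb N.
\end{equation}
This is an absolute probability sequence that is bounded away from zero. For fixed or periodic graphs it will consist of Perron vectors. For general graphs it is constructed in Lemma \ref{lem:aps}.

Divide time into windows $I_t=\{tB,\dots,(t+1)B-1\}$. For $t\ge1$, define
\begin{gather*}
y_t=x_1(tB),\qquad r_t={\rm diam}\,\{x_i(k): i\in\mathcal V,\ tB\le k\le(t+1)B\},\\
\beta_t=\sum_{k\in I_t}\alpha_k,\qquad
H_t=\sum_{k\in I_t}\alpha_kF_{\pi(k+1)},\qquad
V_t(z)=\sum_i\pi_i(tB)\,|x_i(tB)-z|^2.
\end{gather*}
The number $r_t$ measures both the disagreement of the agents and their movement during the window. Since $\beta_t^2\le B\sum_{k\in I_t}\alpha_k^2$, Assumption \ref{as:step} gives $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$. The next lemma is proved in Section \ref{pf:key}.

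\begin{lemma}\label{lem:key}
Suppose that Assumptions \ref{as:convex}--\ref{as:step} and \eqref{eq:aps} hold, and put $c=\delta\eta/(2n^2(B+1)^2)$. Then, for all $z\in X$ and $t\ge1$,
\begin{equation}\label{eq:key}
V_{t+1}(z)+c\,r_t^2+2\big(H_t(y_t)-H_t(z)\big)\le V_t(z)+\frac{4L^2}{c}\beta_t^2 .
\end{equation}
\end{lemma}

Thus one window of \eqref{eq:alg} satisfies the usual inequality for a centralized subgradient step on $H_t$, with the additional term $c\,r_t^2$ on the left.

\subsection{Convergence analysis}

The first theorem concerns free switching and is proved in Section \ref{pf:non}. Here we fix any rule that selects the subgradients from the history of the iteration.

\begin{theorem}\label{th:non}
Suppose that Assumptions \ref{as:convex}, \ref{as:lip} and \ref{as:step} hold. Let $A_1,\dots,A_p$ be stochastic matrices with positive diagonals and strongly connected graphs, such that $\bigcap_{l=1}^pS(\mu(A_l))=\emptyset$. Then, for each initial state, some sequence with values $A(k)\in\{A_1,\dots,A_p\}$ makes \eqref{eq:alg} fail to converge.
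\end{theorem}

\subsection{Condition for convergence}

The second theorem, proved in Section \ref{pf:iff}, describes the costs for which no switching can do harm.

\begin{theorem}\label{th:iff}
Suppose that Assumptions \ref{as:convex}, \ref{as:lip} and \ref{as:step} hold. If $\bigcap_iX_i^*\ne\emptyset$, then \eqref{eq:alg} achieves a solution to \eqref{eq:problem} for every sequence $\{A(k)\}$ satisfying Assumptions \ref{as:conn} and \ref{as:weight}. If $\bigcap_iX_i^*=\emptyset$, then \eqref{eq:alg} fails to converge for some such sequence.
\end{theorem}

\begin{remark}
Our arguments avoid two steps of \cite{LCLH} that need further justification. The proof of Theorem \ref{th:non} there selects two solution sets at positive distance, although only the intersection of all $p$ sets is assumed empty. The proof of necessity in Theorem \ref{th:iff} there concludes that two solution sets are disjoint after excluding one point of the first from the second.
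\end{remark}

\subsection{Periodic graph sequences}

Let $A(tp+l-1)=A_l$ for $t\in\mathbb N$ and $1\le l\le p$, where the matrices $A_l$ need not be distinct. Denote by $\mu^1,\dots,\mu^p$ the Perron vectors of the $p$ cyclic products
\[
A_pA_{p-1}\cdots A_1,\quad A_{p-1}\cdots A_1A_p,\quad\dots,\quad A_1A_p\cdots A_2,
\]
and put $w=(\mu^1+\dots+\mu^p)/p$. The main theorem is proved in Section \ref{pf:per}.

\begin{theorem}\label{th:per}
For this periodic sequence, suppose that Assumptions \ref{as:convex}--\ref{as:step} hold, that $X$ is compact and that $\{\alpha_k\}$ is non-increasing. Then \eqref{eq:alg} achieves a solution to
\[
\min~\sum_iw_if_i(x),\quad{\rm s.t.}~~x\in X.
\]
\end{theorem}

\begin{remark}
The proof in \cite{LCLH} rests on a consensus lemma, derived from a lower bound on matrix products, Hajnal's contraction inequality and two convolution estimates (Lemmas 2, 4, 5 and 7 there). It then combines staggered descent inequalities and estimates two remainder series, and it is written out for $p=2$. None of these steps occurs in our proof of Theorem \ref{th:per}. Compactness can also be weakened to $S(w)\neq\emptyset$; see Remark \ref{rem:ext}.
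\end{remark}

\section{Proofs}\label{sec:proofs}

After two supporting lemmas, we prove the results in the order in which they were stated.

\subsection{Supporting lemmas}

The first lemma applies the standard quasi-Fej\'er argument (see, e.g., \cite{Com}) to \eqref{eq:key}.

\begin{lemma}\label{lem:fejer}
In the setting of Lemma \ref{lem:key}, let $\mu$ be a nonnegative vector with $S(\mu)\ne\emptyset$. Suppose that for each $z\in S(\mu)$ there is a summable sequence $e_t\ge0$ such that
\begin{equation}\label{eq:compare}
H_t(y_t)-H_t(z)\ge\beta_t\big(F_\mu(y_t)-F_\mu(z)\big)-e_t,\qquad t\ge1.
\end{equation}
Then all the $x_i(k)$ converge to the same point of $S(\mu)$.
\end{lemma}

\emph{Proof.} For each $z\in S(\mu)$, \eqref{eq:key} and \eqref{eq:compare} give a summable sequence $\varepsilon_t(z)\ge0$ with
\begin{equation}\label{eq:fejer}
V_{t+1}(z)+c\,r_t^2+2\beta_t\big(F_\mu(y_t)-F_\mu(z)\big)\le V_t(z)+\varepsilon_t(z).
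\end{equation}
The three terms on the left are nonnegative. Summing over $t$ shows that $V_t(z)$ is bounded, that $r_t\to0$ and, since $\sum_t\beta_t=\infty$, that $\liminf_tF_\mu(y_t)=\min_XF_\mu$. By the definitions,
\[
\delta|y_t-z|^2\le V_t(z)\le(|y_t-z|+r_t)^2 .
\]
Hence $\{y_t\}$ is bounded, a subsequence converges to some $y^*\in S(\mu)$, and $V_t(y^*)\to0$ along this subsequence. By \eqref{eq:fejer}, $V_s(y^*)\le V_t(y^*)+\sum_{q\ge t}\varepsilon_q(y^*)$ for all $s\ge t$, so the whole sequence $V_t(y^*)$ tends to $0$. Thus $y_t\to y^*$. Finally, $|x_i(k)-y_t|\le r_t\to0$ for $k\in I_t$.
$\hfill\Box$

The second lemma is known (cf.\ \cite{Bla} and \cite[Lemma 4.2]{CKY}). It is needed only for Theorem \ref{th:iff}.

\begin{lemma}\label{lem:aps}
Under Assumptions \ref{as:conn} and \ref{as:weight}, there are stochastic vectors satisfying \eqref{eq:aps} with $\delta=\eta^{(n-1)B}/n$.
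\end{lemma}

\emph{Proof.} For each $N$, run the recursion in \eqref{eq:aps} backwards from the vector $\one/n$ at time $N$. By compactness, a diagonal subsequence as $N\to\infty$ gives stochastic vectors $\pi(k)$ that satisfy the recursion for all $k$.

Fix $k$, let $K=k+(n-1)B$, and put $R_s=\{j:\pi_j(s)\ge\eta^{K-s}/n\}$ for $k\le s\le K$. The set $R_K$ is nonempty. Since $\pi_j(s)\ge a_{ij}(s)\pi_i(s+1)$, the set $R_s$ contains every node that has an edge into $R_{s+1}$ at time $s$. In particular, $R_s\supset R_{s+1}$. If $s\ge k+B$ and $R_s\ne\mathcal V$, some edge of $\mathcal G([s-B,s))$ enters $R_s$ from outside, so $R_{s-B}$ is strictly larger than $R_s$. Hence $R_k=\mathcal V$.
$\hfill\Box$

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}

Fix $i$ and $k\in I_t$, and write $x^+=x_i(k+1)$. By \eqref{eq:proj} and \eqref{eq:alg},
\[
\sum_ja_{ij}(k)\,(x_j(k)-x^+)'(z-x^+)+\alpha_kd_i(k)'(x^+-z)\le0 .
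\]
The law of cosines, $2a'b=|a|^2+|b|^2-|a-b|^2$, turns this into
\begin{equation}\label{eq:three}
|x^+-z|^2+\sum_ja_{ij}(k)|x^+-x_j(k)|^2+2\alpha_kd_i(k)'(x^+-z)\le\sum_ja_{ij}(k)|x_j(k)-z|^2 .
\end{equation}
The point $v_i(k)$ is a convex combination of the $x_j(k)$, so it lies within $r_t$ of both $x^+$ and $y_t$. The subgradient inequality at $v_i(k)$ and Assumption \ref{as:lip} therefore give
\[
d_i(k)'(x^+-z)\ge f_i(v_i(k))-f_i(z)-Lr_t\ge f_i(y_t)-f_i(z)-2Lr_t .
\]
Insert this into \eqref{eq:three}, multiply by $\pi_i(k+1)$, and sum over $i\in\mathcal V$ and $k\in I_t$. By \eqref{eq:aps}, the squared distances to $z$ telescope, and we obtain
\begin{equation}\label{eq:sum}
V_{t+1}(z)+D_t+2\big(H_t(y_t)-H_t(z)\big)\le V_t(z)+4L\beta_tr_t,
\end{equation}
where
\[
D_t=\sum_{k\in I_t}\sum_{i,j}\pi_i(k+1)\,a_{ij}(k)\,|x_i(k+1)-x_j(k)|^2 .
\]

Consider the undirected graph on the $N=n(B+1)$ pairs $(i,k)$ with $tB\le k\le(t+1)B$, in which $(j,k)$ is joined to $(i,k+1)$ whenever $a_{ij}(k)>0$. It is connected: the positive diagonals link all copies of one agent, and Assumption \ref{as:conn} links the agents. Two iterates at distance $r_t$ are thus joined by a path with fewer than $N$ edges, so $|x_i(k+1)-x_j(k)|\ge r_t/N$ on some edge. This edge alone gives
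\[
D_t\ge\delta\eta\,r_t^2/N^2=2c\,r_t^2 .
\]
Since $4L\beta_tr_t\le c\,r_t^2+4L^2\beta_t^2/c$, inequality \eqref{eq:sum} implies \eqref{eq:key}.
$\hfill\Box$

\subsection{Proof of Theorem \ref{th:non}}\label{pf:non}

Write $G_l=F_{\mu(A_l)}$. Suppose that $A(k)=A_l$ from some time on. Lemma \ref{lem:key} applies to this tail of the iteration, with $B=1$ and $\pi(k)=\mu(A_l)$. Summing \eqref{eq:key} shows that, for each $z\in X$, the partial sums of $\sum_k\alpha_k\big(G_l(x_1(k))-G_l(z)\big)$ are bounded above. Since $\sum_k\alpha_k=\infty$,
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}G_l(x_1(k))=\inf_XG_l\in[-\infty,\infty).
\end{equation}

For each $l$, choose real numbers $b_{l,1}>b_{l,2}>\cdots$ tending to $\inf_XG_l$. Build the sequence in rounds $s=1,2,\dots$. In round $s$, use $A_1,\dots,A_p$ in turn, keeping $A_l$ for at least one step and until $G_l(x_1(k))<b_{l,s}$. By \eqref{eq:liminf}, each round ends. If $x_1(k)$ converged, its limit would lie in $X$ and, by continuity, would minimize every $G_l$ over $X$. No such point exists.
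$\hfill\Box$

\subsection{Proof of Theorem \ref{th:iff}}\label{pf:iff}

\emph{(Necessity)} Let $\bigcap_iX_i^*=\emptyset$. We claim that $S(u)\cap S(\one-u)=\emptyset$ for some $u\in(0,1)^n$. Since $F_u+F_{\one-u}=F_{\one}$, this intersection lies in $S(\one)$, so any $u$ works if $S(\one)=\emptyset$. Otherwise take $\hat x\in S(\one)$. There are $i\in\mathcal V$ and $\tilde x\in X$ with $f_i(\tilde x)<f_i(\hat x)$. Choose $u\in(0,1)^n$ so close to the $i$-th unit vector that $F_u(\tilde x)<F_u(\hat x)$. A point $x\in S(u)\cap S(\one-u)$ would then satisfy
\[
F_{\one}(x)\le F_u(\tilde x)+F_{\one-u}(\hat x)<F_{\one}(\hat x),
\]
which is impossible. This proves the claim.

Rescale $u$ and $\one-u$ to stochastic vectors $\mu$ and $\nu$. The positive stochastic matrices $\one\mu'$ and $\one\nu'$ have Perron vectors $\mu$ and $\nu$, and every sequence formed from them satisfies Assumptions \ref{as:conn} and \ref{as:weight}. Theorem \ref{th:non} provides one for which \eqref{eq:alg} does not converge.

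\emph{(Sufficiency)} If $\bigcap_iX_i^*$ is nonempty, it equals $S(\one)=S(\delta\one)$. Take $\pi(k)$ and $\delta$ from Lemma \ref{lem:aps}. For $z\in\bigcap_iX_i^*$, every difference $f_i(y_t)-f_i(z)$ is nonnegative. Since $\pi_i(k+1)\ge\delta$, inequality \eqref{eq:compare} holds with $\mu=\delta\one$ and $e_t=0$. Lemma \ref{lem:fejer} gives the conclusion.
$\hfill\Box$

\subsection{Proof of Theorem \ref{th:per}}\label{pf:per}

Each period contains every edge that ever occurs, so we may take $B=p$. Let $Q(k)=A(k+p-1)\cdots A(k)$. Because the diagonals are positive, the graph of $Q(k)$ contains the graphs of all its factors, and so it is strongly connected. Put $\pi(k)=\mu(Q(k))$. This sequence is $p$-periodic and runs through $\mu^1,\dots,\mu^p$ in each period, so its entries have a positive lower bound. Periodicity also gives $A(k)Q(k)=Q(k+1)A(k)$. Hence the stochastic row vector $\pi(k+1)'A(k)$ is fixed by $Q(k)$, and by uniqueness it equals $\pi(k)'$. This verifies \eqref{eq:aps}.

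Since $w$ is the mean of $\pi(k+1)$ over $k\in I_t$,
\[
H_t-\beta_tF_w=\sum_{k\in I_t}\Big(\alpha_k-\frac{\beta_t}{p}\Big)F_{\pi(k+1)} .
\]
Both $\alpha_k$ and $\beta_t/p$ lie in $[\alpha_{(t+1)p},\alpha_{tp}]$, and each $F_{\pi(k+1)}$ is $L$-Lipschitz on $X$. With $\gamma_t=pL(\alpha_{tp}-\alpha_{(t+1)p})$, it follows that
\begin{equation}\label{eq:per}
H_t(y_t)-H_t(z)\ge\beta_t\big(F_w(y_t)-F_w(z)\big)-\gamma_t|y_t-z|,\qquad z\in X.
\end{equation}
The series $\sum_t\gamma_t$ telescopes and is finite. As $X$ is compact, $S(w)$ is nonempty, and Lemma \ref{lem:fejer} applies with $\mu=w$ and $e_t=\gamma_t\,{\rm diam}\,X$.
$\hfill\Box$

\begin{remark}\label{rem:ext}
Theorem \ref{th:per} remains true if compactness is replaced by $S(w)\ne\emptyset$, and monotonicity by $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$. Indeed, \eqref{eq:per} then holds with the summable sequence $\gamma_t=pL\sum_{k\in I_t}|\alpha_{k+1}-\alpha_k|$. Fix $z\in S(w)$ and let $\rho_s=\max_{1\le t\le s}|y_t-z|$. Summing \eqref{eq:key} and using \eqref{eq:per} gives
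\[
\delta\rho_s^2\le V_1(z)+\frac{4L^2}{c}\sum_{t\ge1}\beta_t^2+2\rho_s\sum_{t\ge1}\gamma_t .
\]
So $\{y_t\}$ is bounded, and Lemma \ref{lem:fejer} applies with $e_t=\gamma_t|y_t-z|$ for each $z\in S(w)$.
\end{remark}

\section{An illustrative example}\label{sec:ex}

The recursion \eqref{eq:aps} makes the limit in Theorem \ref{th:per} easy to compute exactly. Take $n=2$, $X=[0,1]$, $f_1(x)=x^2$, $f_2(x)=(x-1)^2$, $\alpha_k=1/(k+1)$, and
\[
A_1=\begin{bmatrix}1/2&1/2\\1/2&1/2\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&0\\1/2&1/2\end{bmatrix}.
\]
Then $X_1^*\cap X_2^*=\emptyset$, and $S(w)=\{w_2\}$ for every stochastic $w$. By \eqref{eq:aps}, $\pi_2(k)=1/2$ when $A(k)=A_1$, and $\pi_2(k)=\pi_2(k+1)/2$ when $A(k)=A_2$. Repeating the pattern $A_1,A_2,A_1,A_2$ thus gives the limit
\[
\tfrac14\big(\tfrac12+\tfrac14+\tfrac12+\tfrac14\big)=\tfrac{12}{32},
\]
whereas repeating the pattern $A_1,A_2,A_2,A_1$ gives
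\[
\tfrac14\big(\tfrac12+\tfrac18+\tfrac14+\tfrac12\big)=\tfrac{11}{32}.
\]

In \cite{LCLH}, a sequence is called quasi-periodic if each block $[tp,(t+1)p)$ uses $A_1,\dots,A_p$ in some order, which may depend on $t$. Theorem 4 there asserts, under hypotheses that this example meets, that \eqref{eq:alg} converges for every quasi-periodic sequence when $p=2$.

Now repeat the first pattern until $x_1(k)$ is within $1/128$ of $12/32$, then the second until it is within $1/128$ of $11/32$, and continue alternately. Change patterns only at multiples of $4$. Each stage ends, by Theorem \ref{th:per} applied to a tail of the iteration. The resulting sequence is quasi-periodic with $p=2$, and it satisfies Assumptions \ref{as:conn} and \ref{as:weight} with $B=3$ and $\eta=1/2$. Yet $x_1(k)$ does not converge, so the assertion is false.

\section{Conclusions}\label{sec:con}

When the squared disagreements along the edges are kept in the descent inequality, consensus needs no separate analysis. The resulting estimate reduces the algorithm to the study of the window costs $H_t$. Under periodic switching, $H_t$ is a multiple of one fixed cost up to a summable error, which gives the main theorem of \cite{LCLH}. The same estimate gives the theorems on free switching and on common minimizers. The limiting weights depend on the order of the matrices, and for this reason convergence can fail under quasi-periodic switching between only two graphs.

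\end{document}
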